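# Cauchy Integrated Gradients: A unique method for explaining ensembles with oblique and curved boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Integrated Gradients (GIG) assigns credit to the inputs of a model whose discontinuities lie on axis-orthogonal hyperplanes. We prove an existence and uniqueness theorem without that restriction. The boundaries may be oblique, curved or mutually tangent. Any number of them may meet on the path, provided the path crosses them transversally, and the model may have kinks along the path. We add two axioms to those of GIG, monotonicity and insensitivity to splitting a variable. Exactly one method satisfies them: average the credit along parallel paths displaced by an infinitesimal Cauchy vector, as in the Mertens value. Neither new axiom can be dropped, and the original axioms do not determine a method even on polynomials. If the path may be tangent to a boundary, no method satisfying the axioms exists.

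## 1 Introduction

Integrated Gradients (IG; Sundararajan et al., 2017) explains a difference between two scores by integrating the model's gradient along a segment. Merrill et al. (2019) extend it to ensembles that mix trees with smooth models. Their main theorem states that one method, GIG, satisfies a list of axioms on functions that are piecewise continuous off axis-orthogonal hyperplanes. They point out that their proof reaches neither oblique hyperplanes nor smooth boundaries.

The difficulty lies at corners, where the path crosses several boundaries at once. At an axis-orthogonal corner, each boundary belongs to one variable and symmetry divides the jump. At a general corner there may be no symmetry at all.

In this paper we settle both cases, inside a larger class defined by level sets (Theorem 7). We call the resulting method Cauchy Integrated Gradients (CIG). Averaging against the Cauchy distribution is an idea of Mertens (1988). Our main contribution is the proof that this average is forced at discontinuities of general shape. The proof assumes no continuity of the method and no path-integral form.

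## 2 Background

### 2.1 Differential credit allocation

We assume throughout that credit does not depend on units. Thus the credit for a model $\tilde f$ between inputs $s$ and $e$ is determined by
$$f(x)=\tilde f\big(s+(e-s)\odot x\big),\qquad x\in Q=[0,1]^n .$$
The *path* is the segment from $\mathbf 0$ to $\mathbf 1=(1,\dots,1)$. We write $N=\{1,\dots,n\}$, $|\cdot|$ for the maximum norm, and $D=\partial_1+\dots+\partial_n$. Derivatives are distributional. "Near the path" means on the intersection of $(0,1)^n$ with some neighborhood of the closed path.

**Definition 1 (Extended Aumann-Shapley axioms; Merrill et al., 2019).** A method assigns a vector $\Xi(f)\in\mathbb R^n$ to each model of $n$ variables. The axioms are as follows.

- **Efficient.** $\sum_i\Xi_i(f)=f(\mathbf 1)-f(\mathbf 0)$.
- **Linear.** $\Xi$ is linear in $f$.
- **Insensitive to null variables.** If $f$ does not depend on $x_i$, then $\Xi_i(f)=0$.
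- **Strongly symmetric.** Permuting the variables permutes the credits.
- **Insensitive to remote change.** Models that agree on a neighborhood of the path in $Q$ receive the same credits.
- **Reflexive.** $\Xi(f(\mathbf 1-\cdot))=-\Xi(f)$.

A variable with $s_i=e_i$ is null for $f$, so insensitivity to constant variables is included. We write $\mathrm{Sh}(v)$ for the Shapley (1953) value of a set function $v$. It is the vector of expected marginal contributions in a uniformly random order.

### 2.2 Credit assignment without differentiability

Aumann and Shapley (1974) prove uniqueness on a space that allows jumps in a function of one nonnegative linear form. Mertens (1980, 1988) and Neyman (2001) construct values on much larger spaces, which contain games with corners. These are existence results. Corners are known to be delicate: a game defined by two oblique thresholds need not have an asymptotic value (Neyman and Smorodinsky, 2004).

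The closest uniqueness theorem is that of Haimanko (2001). He characterizes the Mertens mechanism on piecewise linear cost functions and on a class of convex ones. Haimanko (2002) and Edhan (2015) give related characterizations for market games. These theorems concern kinks rather than jumps. In machine learning, Lundstrom and Razaviyayn (2023) characterize IG for analytic models, and for ReLU networks at inputs where IG is defined. We know of no earlier uniqueness theorem for jumps at general oblique or curved corners.

## 3 Some difficult corners

Consider the oblique tree
$$f_1=1\{x_1>\tfrac12,\ x_2>\tfrac12,\ x_3+x_4>1\}.$$
All three boundaries meet at the midpoint of the path. Replacing the last test by $x_3x_4>\frac14$ gives a model $f_2$ with a curved boundary. Such tests occur whenever a tree splits on an engineered feature or on the output of another model. Multiplying by $\max(x_1,x_2)$ adds a kink along the path. GIG covers none of these models.

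Smoothing alone does not decide the credit. In the limit of Gaussian smoothing, $x_1$ receives
$$\frac38-\frac{\arcsin(1/3)}{4\pi}\approx0.348$$
in $f_1$. In the limit of Cauchy smoothing it receives $1/3$.

## 4 Intuitive description of the CIG method

Shift the path by a small random vector. The shifted path misses the corner and crosses the boundaries one at a time. Each jump can then be assigned along a normal. What remains open is the distribution of the shift.

Suppose that one variable is replaced by a weighted average of two new variables. If the other credits are to stay the same, a weighted average of two shifts should behave like one shift. Independent Cauchy variables have this property.

An arbitrary method does not come with a random shift, and it might treat each curved surface differently. We use monotonicity to move any discontinuity onto an axis-orthogonal wall. On that wall we recover a distribution from the method itself, and then identify it.

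## 5 Cauchy Integrated Gradients

We describe a boundary by the time that has passed since crossing it in the direction $\mathbf 1$.

**Definition 2 (Clock).** A *clock* is a Lipschitz function $\ell:\mathbb R^n\to\mathbb R$ with $\ell(x+t\mathbf 1)=\ell(x)+t$. It is *regular* if, for almost every $\xi$, the limit
$$a(\xi)=\lim_{\varepsilon\downarrow0,\ \xi'\to\xi}\nabla\ell(\varepsilon\xi')$$
exists through points of differentiability.

The gradient of a clock is constant along lines parallel to $\mathbf 1$, and its components sum to $1$. Null sets can be ignored when checking regularity. Indeed, a bound on $|\nabla\ell-a|$ that holds almost everywhere in an open set holds at each point of differentiability there.

**Definition 3 (Rising function).** A bounded function $\varphi:\mathbb R^n\to\mathbb R$ is *rising* if it is continuous at $\mathbf 0$ and $\mathbf 1$ and, for some $K$,
$$\varphi(x+t\mathbf 1+v)\ge\varphi(x)\quad\text{whenever } t\ge K|v|.$$
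For $\inf\varphi<c<\sup\varphi$, its *level clock* is $\ell_c(x)=\sup\{t:\varphi(x-t\mathbf 1)>c\}$. We call $\varphi$ *regular* if $\ell_c$ is regular for almost every $c$, and then write $a_c$ for the limiting gradient.

The inequality shows that $\ell_c$ is finite and $K$-Lipschitz, and that
$$\{\ell_c>0\}\subseteq\{\varphi>c\}\subseteq\{\ell_c\ge0\}.$$

**Definition 4 (The class of models).** Let $\mathcal F^0_n$ consist of the functions on $Q$ that are continuous at $\mathbf 0$ and $\mathbf 1$ and agree, almost everywhere near the path, with a finite linear combination $\sum_k\lambda_k\varphi_k$ of regular rising functions. Let $\mathcal F_n$ consist of the functions
$$f(x)=f^0(x)+v_0(\{i:x_i>0\})+v_1(\{i:x_i=1\}),$$
where $f^0\in\mathcal F_n^0$ and $v_0,v_1$ are set functions vanishing at $\emptyset$. We call the last two terms *endpoint steps*.

The steps are determined by $f$:
$$v_0(S)=\lim_{r\downarrow0}f(r1_S)-f(\mathbf 0),\qquad v_1(S)=\lim_{r\downarrow0}\big[f(\mathbf 1-r1_{N\setminus S})-f(\mathbf 1-r\mathbf 1)\big].\tag{1}$$

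Call a function on $\mathbb R^n$ *tame* if it is $C^1$, or if it is locally Lipschitz and definable in an o-minimal expansion of the real field. Networks with ReLU, max, sigmoid, tanh and softplus units are tame, because the real exponential field is o-minimal (Wilkie, 1996).

**Proposition 5 (Examples).** *Let*
$$f(x)=g\big(x,\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_k(x)\big),$$
*where $g(\cdot,d)$ is tame for every sign vector $d$. Suppose that each $h_j$ is of one of two kinds.*

1. *It is tame and nonzero at both endpoints. Each of its zeros on the path has a neighborhood on which $Dh_j\ge\beta$ almost everywhere, or $Dh_j\le-\beta$ almost everywhere, for some $\beta>0$.*
2. *It is $x_i$ or $x_i-1$ for some $i$.*

*Then $f\in\mathcal F_n$.*

Nothing is assumed about how the boundaries meet one another. GIG's ensembles are the case in which $g$ is $C^1$ and every $h_j$ has the form $x_i-b$.

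**Definition 6 (Two further axioms).**

- **Monotone.** Let $f,g\in\mathcal F^0_n$ and $S,T\subseteq N$. If $\sum_{i\in S}\partial_if\le\sum_{j\in T}\partial_jg$ near the path, then $\sum_{i\in S}\Xi_i(f)\le\sum_{j\in T}\Xi_j(g)$.
- **Insensitive to splitting.** Let $f\in\mathcal F_n^0$, $w\in[0,1]$, and
$$L_w(x_1,\dots,x_{n+1})=(x_1,\dots,x_{n-1},\,wx_n+(1-w)x_{n+1}).$$
Then $\Xi_i(f\circ L_w)=\Xi_i(f)$ for $i<n$.

Monotonicity says that a group of variables with a uniformly larger marginal effect receives at least as much credit. It is the symmetric monotonicity of Young (1985), stated locally and for groups. The splitting axiom says that recording one quantity as two does not affect the other variables. Conditions of this kind are standard in cost sharing (see Sprumont, 2005). IG satisfies both axioms on smooth models.

From now on $C=(C_1,\dots,C_n)$ has independent standard Cauchy coordinates.

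**Theorem 7 (Cauchy Integrated Gradients).** *There is exactly one family of maps $\Xi:\mathcal F_n\to\mathbb R^n$, $n\ge1$, that satisfies Definitions 1 and 6. In the notation of Definition 4 it is*
$$\Xi(f)=\mathrm{Sh}(v_0)+\mathrm{Sh}(v_1)+\sum_k\lambda_kA(\varphi_k),\qquad A(\varphi)=\int_{\varphi(\mathbf 0)}^{\varphi(\mathbf 1)}\mathbb E\,a_c(C)\,dc.\tag{2}$$

The proof has five parts.

1. We express derivatives through level clocks and establish closure properties (Lemmas 8 and 9).
2. We show that (2) is well defined and satisfies the axioms (Proposition 10).
3. We extract a probability measure from an arbitrary method, and show that it controls credit on boundaries of every shape (Lemmas 11–13).
4. We identify that measure (Lemmas 14 and 15).
5. We cut a general rising function into layers and add their credits.

### 5.1 Working with level sets

Write points as $u+t\mathbf 1$ with $u\in W=\{x_1=0\}$, so that $dx=du\,dt$. For rising $\varphi$, the derivative $D\varphi$ is a nonnegative measure. It is the integral over $u$ of the Stieltjes measures of $t\mapsto\varphi(u+t\mathbf 1)$. In particular, it can be computed line by line, and it ignores null sets of lines.

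Let $p_c(x)=x-\ell_c(x)\mathbf 1$ be the point where the line $x+\mathbb R\mathbf 1$ crosses level $c$.

**Lemma 8.** *If $\varphi$ is rising and $\theta$ is bounded, Borel and compactly supported, then*
$$\int\theta\,d(\partial_i\varphi)=\int_{\inf\varphi}^{\sup\varphi}\int_W\theta(p_c(u))\,\partial_i\ell_c(u)\,du\,dc.$$

*Proof.* For a smooth ramp $H$ we have $\partial_iH(\ell_c)=H'(\ell_c)\partial_i\ell_c$. Integrate against a smooth $\theta$, first in $t$, and let $H$ tend to the unit step. This gives the inner integral as the action of $\partial_i1\{\ell_c>0\}$. Now use $\varphi=\inf\varphi+\int1\{\varphi>c\}\,dc$. Both sides are Radon measures, so the identity extends to Borel $\theta$. ∎

**Lemma 9.**

1. *Maxima and minima of two regular clocks are regular.*
2. *If $\ell$ is a regular clock and $F$ is bounded, nondecreasing, and continuous at $\ell(\mathbf 0)$ and $\ell(\mathbf 1)$, then $F(\ell)$ is regular rising. Moreover, $\partial_i[F(\ell)]=\partial_i\ell\cdot D[F(\ell)]$.*
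3. *Regular rising functions are preserved by maxima, minima, permutations of variables, and the maps $\varphi\mapsto\varphi\circ L_w$ and $\varphi\mapsto-\varphi(\mathbf 1-\cdot)$. They are also preserved by $\varphi\mapsto\Phi\circ\varphi$ for nondecreasing Lipschitz $\Phi$.*

*Proof.* We use the standard fact that two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

(1) Let $\ell,\ell'$ have limiting gradients $a,a'$. If $\ell(\mathbf 0)\ne\ell'(\mathbf 0)$, their maximum equals one of them near $\mathbf 0$. Otherwise subtract the common value. Integration along rays shows that $\ell(\varepsilon\xi)/\varepsilon\to a(\xi)\cdot\xi$ for almost every $\xi$. These rescalings are uniformly Lipschitz, so they converge locally uniformly to a Lipschitz function $\ell_0$. Bounded convergence of the gradients gives $\nabla\ell_0=a$ almost everywhere. Define $\ell_0'$ likewise.

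Where $\ell_0(\xi)\neq\ell'_0(\xi)$, the maximum agrees with one fixed clock at all $\varepsilon\xi'$ with $\varepsilon$ small and $\xi'$ near $\xi$. At almost every other $\xi$ we have $a(\xi)=a'(\xi)$. The gradient of the maximum is almost everywhere one of the two gradients, so it converges in both cases. Minima are handled in the same way.

(2) Each level clock is $\ell$ minus a constant. Apply Lemma 8.

(3) All the operations preserve the rising property. Maxima and minima act on each level set by union and intersection, so (1) applies. Permutations are immediate. The level clocks of $\varphi\circ L_w$ are $\ell_c\circ L_w$, with limiting gradients $L_w^{\top}a_c(L_w\xi)$.

For all but countably many $c$, the set $\{\varphi=c\}$ is null. The clock of $-\varphi(\mathbf 1-\cdot)$ at level $-c$ is then $-\ell_c(\mathbf 1-\cdot)$, with limiting gradient $a_c(-\xi)$.

Finally, $\{\Phi\circ\varphi>c'\}=\{\varphi>c\}$ for some $c$ with $\Phi(c)=c'$, and $\Phi$ maps null sets to null sets. ∎

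*Proof of Proposition 5.* A clock that is $C^1$ near $\mathbf 0$ is regular. So is a clock that is definable there. To see this we use two facts (van den Dries, 1998). A definable function is $C^1$ off a set of smaller dimension. Also, $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$.

Consider the map $(\varepsilon,\xi)\mapsto\nabla\ell(\varepsilon\xi)$ for small $\varepsilon>0$. Its exceptional set has dimension at most $n$, so the closure of that set meets $\{\varepsilon=0\}$ in dimension less than $n$. The closure of its graph meets $\{\varepsilon=0\}$ in dimension at most $n$. Hence, for almost every $\xi$, the map is continuous on a half-ball around $(0,\xi)$ and has finitely many cluster values at that point. The map is bounded, so its cluster set is connected and is therefore a single point.

Suppose now that every $h_j$ is of the first kind. It has finitely many zeros on the path. Near each one it is Lipschitz, with slope along $\mathbf 1$ bounded away from zero. Its zero set is therefore locally that of a $C^1$ or definable clock, which we extend to $\mathbb R^n$ by Lipschitz extension on $W$. Thus, almost everywhere near the path, $1\{h_j>0\}$ is a linear combination of $1$ and indicators $1\{\ell>0\}$ of regular clocks with $-1<\ell(\mathbf 0)<0$. Products of such indicators correspond to minima of clocks. It remains to treat $g$ and $g\,1\{\ell>0\}$ for tame $g$.

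Multiply $g$ by a semialgebraic $C^1$ cutoff equal to $1$ on $Q$, so that it has compact support inside a slab $|x_1|<R$. Let $G_0$ be a continuous function of $x_1$ that is affine in this slab and constant on either side. For a large enough slope and additive constant, both $G_0$ and $G_1=G_0+g$ are nonnegative and have $DG_j\ge1$ in the slab. They are rising, and their level clocks are $C^1$ or definable. Also
$$G_j1\{\ell>0\}=\min\big(G_j,\ (\sup G_j)1\{\ell>0\}\big)$$
is regular rising. Since $g=G_1-G_0$, we obtain $f\in\mathcal F^0_n$.

Tests of the second kind have constant sign on $(0,1)^n$. Near $\mathbf 0$ they select a continuous branch according to $\{i:x_i>0\}$, and near $\mathbf 1$ according to $\{i:x_i=1\}$. Subtracting the steps (1) restores continuity at the endpoints and changes $f$ by a constant on $(0,1)^n$. ∎

### 5.2 Construction of the method

**Proposition 10.** *Formula (2) is well defined and satisfies all the axioms.*

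*Proof.* For any rising $\varphi$, let $I=(\varphi(\mathbf 0),\varphi(\mathbf 1))$ and
$$A^\varepsilon(\varphi)=\int_I\mathbb E\,\nabla\ell_c(\varepsilon C)\,dc.$$
Since $\ell_c(x)$ is monotone in $c$ and continuous in $x$, the integrand is measurable. If $\varphi$ is regular, bounded convergence gives $A^\varepsilon(\varphi)\to A(\varphi)$.

Let $\kappa_\varepsilon$ be the density of $\varepsilon C$, and put $\omega_\varepsilon(x)=\int_{\mathbb R}\kappa_\varepsilon(x+t\mathbf 1)\,dt$. Lemma 8 gives
$$\int\theta\,\omega_\varepsilon\,d(\partial_i\varphi)=\int\mathbb E\big[\theta(p_c(\varepsilon C))\,\partial_i\ell_c(\varepsilon C)\big]\,dc.$$

Given an open neighborhood $U$ of the path, choose continuous functions $0\le\theta_q\le1$, compactly supported in $U\cap(0,1)^n$, with $\theta_q(t\mathbf 1)\to1$ for $0<t<1$. As $\varepsilon\to0$, the point $p_c(\varepsilon C)$ tends to $p_c(\mathbf 0)$. By continuity at the endpoints, this point lies on the open path when $c\in I$. It lies off the open path when $c\notin[\varphi(\mathbf 0),\varphi(\mathbf 1)]$. Since $|\partial_i\ell_c|\le K$,
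$$\lim_{q\to\infty}\limsup_{\varepsilon\downarrow0}\Big|\int\theta_q\omega_\varepsilon\,d(\partial_i\varphi)-A_i^\varepsilon(\varphi)\Big|=0.\tag{3}$$
Consequently, for $f\in\mathcal F_n^0$ and small enough $U$,
$$\sum_k\lambda_kA_i(\varphi_k)=\lim_{q\to\infty}\lim_{\varepsilon\downarrow0}\int\theta_q\omega_\varepsilon\,d(\partial_if).\tag{4}$$

The right side applies one positive linear operation, the same for every $i$, to $\partial_if$ near the path. Together with (1), this shows that (2) is well defined, linear, monotone and insensitive to remote change. By (1), a null variable of $f$ is null for $v_0$ and $v_1$, and hence for $f^0$. It therefore receives zero.

Efficiency follows from $\sum_ia_{c,i}=1$ and the efficiency of $\mathrm{Sh}$. Strong symmetry follows from the exchangeability of $C$. An $(n+1)$-dimensional Cauchy vector is mapped by $L_w$ to an $n$-dimensional one. Thus $A(\varphi\circ L_w)=L_w^\top A(\varphi)$, which gives the splitting axiom.

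Since $-C$ has the law of $C$, we have $A(-\varphi(\mathbf 1-\cdot))=A(\varphi)$. This is reflexivity on $\mathcal F_n^0$. The endpoint steps are spanned by
$$1\{x_i>0\text{ for all }i\in S\},\qquad1\{x_i=1\text{ for all }i\in S\},\qquad S\ne\emptyset.\tag{5}$$
Their reflections are constants plus endpoint steps. By efficiency, symmetry and the null axiom, each variable in $S$ receives $1/|S|$ in (5) and $-1/|S|$ in the reflection. The other variables receive zero. ∎

### 5.3 Moving a discontinuity to a flat wall

For the rest of Section 5, let $\Xi$ be any method satisfying the axioms. Efficiency determines it for $n=1$, so let $n\ge2$. Monotonicity and efficiency give, for $f,g\in\mathcal F_n^0$,
$$\partial_if\le Dg\ \text{ near the path}\quad\Longrightarrow\quad\Xi_i(f)\le g(\mathbf 1)-g(\mathbf 0).\tag{6}$$

Fix a *profile* $F$: a bounded nondecreasing function on $\mathbb R$, continuous at $0$ and $1$, with $F(1)-F(0)=1$. The main example is a unit step.

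The *shape* of $x\notin\mathbb R\mathbf 1$ is its class under $x\sim\lambda x+t\mathbf 1$, $\lambda>0$. Shapes form a sphere $\mathbb S_n$ of dimension $n-2$. We view functions on $\mathbb S_n$ as functions on $\mathbb R^n\setminus\mathbb R\mathbf 1$, and its subsets as cones.

Let $\mathcal E_{n,i}$ be the algebra, modulo null sets, generated by $1$ and the indicators of half-spaces $\{b\cdot x>0\}$ with $b\cdot\mathbf 1=0$ and $b_i>0$. Half-spaces with $b_i<0$ are included as complements.

Any two distinct shapes are strictly separated by a hyperplane with $b\cdot\mathbf 1=0$ and all $b_j\ne0$. By compactness, finitely many such hyperplanes cut $\mathbb S_n$ into closed cells of arbitrarily small diameter. Hence every continuous function on $\mathbb S_n$ is a uniform limit of members of $\bigcap_i\mathcal E_{n,i}$.

**Lemma 11 (Test models).** *Let $\ell$ be a linear clock with $\partial_i\ell>0$, and let $\chi\in\mathcal E_{n,i}$. There is $k\in\mathcal F_n^0$ with $\partial_ik=\chi\,D[F(\ell)]$.*

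*Proof.* For $\chi=1$, take $k=F(\ell)/\partial_i\ell$. Otherwise it suffices to treat a finite intersection of generating half-spaces. Scale each $b$ so that $b_i=\partial_i\ell$. Then $\ell-b\cdot x$ is a linear clock that does not involve $x_i$. If $M$ is the maximum of these clocks, the intersection is $\{\ell>M\}$. Take
$$k=\frac{F(\max(\ell,M))-F(M)}{\partial_i\ell}$$
and apply Lemma 9(2), computing $D$ line by line. ∎

Taking $\ell=x_i$, define $P_{n,i}(\chi)=\Xi_i(k)$. By monotonicity, this does not depend on the choice of $k$, and it is a positive linear functional. Efficiency and the null axiom give $P_{n,i}(1)=1$.

Extend $P_{n,i}$ to the uniform closure of $\mathcal E_{n,i}$. On continuous functions it is integration against a Borel probability measure $\rho_{n,i}$ on $\mathbb S_n$. Positivity gives
$$\rho_{n,i}(O)\le P_{n,i}(1_O)\qquad\text{for open $O$ with }1_O\in\mathcal E_{n,i}.\tag{7}$$

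The next lemma is the step that handles curved boundaries.

**Lemma 12 (Transport).** *Let $\varphi$ be regular rising with $\varphi(t\mathbf 1)=F(t)$ for all $t$. Let $h$ be continuous on $\mathbb S_n$. If $f\in\mathcal F_n^0$ satisfies $\partial_if\le h\,D\varphi$ near the path, then*
$$\Xi_i(f)\le\int h\,d\rho_{n,i}.$$

*Proof.* Choose $\beta$ with $h+\beta\ge0$, and fix $\eta>0$. Take an arrangement of hyperplanes as above such that $h$ oscillates by less than $\eta$ on each closed cell. Consider the finitely many nonempty sets
$$\Gamma_j=\{h+\beta\ge j\eta\},\qquad j=0,1,\dots$$
Let $B_j$ be the complement of the union of $\mathbb R\mathbf 1$ and the closed cells that miss $\Gamma_j$. This set is open, and $\Gamma_j\subseteq B_j\subseteq\{h+\beta>(j-1)\eta\}$. Therefore
$$h\le-\beta+\eta\sum_j1_{\Gamma_j},\qquad\chi:=-\beta+\eta\sum_j1_{B_j}\le h+2\eta,\tag{8}$$
and $\chi\in\mathcal E_{n,i}$.

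Let $r_j(x)$ be the distance from $x$ to the complement of $B_j$ in the maximum norm. It is piecewise linear, positively homogeneous, and constant along $\mathbf 1$. Let $K$ be the constant of $\varphi$. The shapes in $\Gamma_j$ form a compact set on which $r_j$ is positive, so there is $R>0$ with $Rr_j(x)\ge K|x-x_i\mathbf 1|$ on $\Gamma_j$. Definition 3 then gives
$$F(x_i-Rr_j)\le\varphi\le F(x_i+Rr_j)\quad\text{on }\Gamma_j.$$
Define
$$\psi_j=\min\big(\max(\varphi,F(x_i-Rr_j)),\ F(x_i+Rr_j)\big).$$
The clocks $x_i\pm Rr_j$ are regular, so $\psi_j$ is regular rising by Lemma 9. It equals $\varphi$ on $\Gamma_j$ and equals $F(x_i)$ off $B_j$. Both sets are unions of lines parallel to $\mathbf 1$, and $D\psi_j\ge0$ on the remaining lines. Hence
$$1_{\Gamma_j}D\varphi\le1_{B_j}D[F(x_i)]+D[\psi_j-F(x_i)].$$

Combining this with (8) gives $h\,D\varphi\le\chi\,D[F(x_i)]+Dg$, where
$$g=\beta\,(F(x_i)-\varphi)+\eta\sum_j(\psi_j-F(x_i)).$$
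The function $g$ belongs to $\mathcal F_n^0$ and vanishes on the path. If $k$ is the test model for $\chi$ with $\ell=x_i$, then $\partial_i(f-k)\le Dg$ near the path. By (6),
$$\Xi_i(f)\le P_{n,i}(\chi)\le\int h\,d\rho_{n,i}+2\eta.$$
Let $\eta\to0$. ∎

**Lemma 13.** *The measure $\rho_n=\rho_{n,i}$ does not depend on $i$, and it is invariant under all permutations of the coordinates.*

*Proof.* Let $\bar x$ be the mean of the coordinates. Given continuous $h$ and $\eta>0$, choose $\chi\in\bigcap_i\mathcal E_{n,i}$ within $\eta$ of $h$. Lemma 11 provides models $k_i$ with $\partial_ik_i=\chi\,D[F(\bar x)]$. By monotonicity, $\Xi_i(k_i)$ is the same for all $i$.

Apply Lemma 12 with $\varphi=F(\bar x)$ to the models $\pm k_i$ and the functions $\pm h+\eta$. It shows that $\Xi_i(k_i)$ is within $\eta$ of $\int h\,d\rho_{n,i}$. This proves the first claim. By strong symmetry, a permutation $\pi$ carries $\rho_{n,i}$ to $\rho_{n,\pi(i)}$, which proves the second. ∎

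### 5.4 Computing the distribution of shapes

That invariance under aggregation singles out the Cauchy law underlies the work of Mertens (1988) and Haimanko (2001). We give a full proof of the form needed here.

Write $P_n=P_{n,1}$. This functional is invariant under permutations of $x_2,\dots,x_n$. If $k$ is a test model for $\chi$, then $k\circ L_w$ is a test model for $\chi\circ L_w\in\mathcal E_{n+1,1}$. The splitting axiom gives
$$P_{n+1}(\chi\circ L_w)=P_n(\chi).\tag{9}$$
In particular, taking $w=1$, unused coordinates do not matter. We write $P$ for the resulting finitely additive probabilities of events.

**Lemma 14 (No ties).** *For $j\ne k$, $\rho_n\{x_j=x_k\}=0$.*

*Proof.* Put $y_k=x_k-x_1$. For $R>1$ define
$$p(R)=P\{|y_3|>R|y_2|\},\qquad q(R)=P\{\max(|y_3|,|y_4|)>R|y_2|\}.$$
Every event in this proof is bounded by hyperplanes whose $x_1$-coefficient is $-1\pm R\neq0$, so $P$ is defined on it. Both $p$ and $q$ are nonincreasing, and $p\le q$.

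For $j=0,\dots,m$, let $T_j=(j/m)y_3+(1-j/m)y_4$. By (9), $P\{|T_j|>R|y_2|\}=p(R)$. If two of the $|T_j|$ are at most $R|y_2|$, then $\max(|y_3|,|y_4|)\le(2m+1)R|y_2|$. Hence
$$(m+1)\,p(R)\ge m\,q((2m+1)R).$$
Let $R\to\infty$ and then $m\to\infty$. The limits of $p$ and $q$ agree, so
$$P\{|y_3|>R|y_2|\ge|y_4|\}=q(R)-p(R)\to0.$$

Now use $m\ge4$ variables. The $m-1$ events
$$E_j=\{|y_k|>R|y_j|\text{ for all }k\ne1,j\},\qquad2\le j\le m,$$
are disjoint and equally likely. If $|y_3|>R|y_2|$, then either $E_2$ occurs or $|y_k|\le R|y_2|$ for some $k\ge4$. Thus
$$p(R)\le\frac1{m-1}+(m-3)\,(q(R)-p(R)).$$
It follows that $p(R)\to0$.

On $\mathbb S_n$, the set $\{y_2=0\}$ lies in the open set $\bigcup_{k\ge3}\{|y_k|>R|y_2|\}$. By (7), its measure is at most $(n-2)p(R)$ for every $R$, and so is zero. Lemma 13 handles the other pairs. ∎

**Lemma 15.** *For every profile $F$, the measure $\rho_n$ is the law of the shape of $C$.*

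*Proof.* Suppose $n\ge3$ or $w=1$. Then $L_w$ acts continuously on shapes off a closed subset of $\{x_1=x_2\}$, which is $\rho_{n+1}$-null. For continuous $h$, the bounded function $h\circ L_w$ can therefore be squeezed between continuous functions with arbitrarily close integrals. It also lies in the uniform closure of $\mathcal E_{n+1,1}$. Positivity and (9) give
$$\int h\circ L_w\,d\rho_{n+1}=P_{n+1}(h\circ L_w)=\int h\,d\rho_n.$$
So $L_w$ carries $\rho_{n+1}$ to $\rho_n$.

The ratios $Z_k=(x_k-x_1)/|x_2-x_1|$, for $k\ge3$, are functions of the shape and have consistent laws. By Kolmogorov's extension theorem and Lemma 13, they define an infinite exchangeable sequence. Its terms are almost surely distinct by Lemma 14, and
$$(wZ_3+(1-w)Z_4,\ Z_5,Z_6,\dots)\ \overset{d}{=}\ (Z_3,Z_5,Z_6,\dots).$$

By de Finetti's theorem, the $Z_k$ are conditionally independent with a common random law $\mu$. This law is the almost sure limit of the empirical laws of $Z_5,Z_6,\dots$. Conditioning the last identity on $\mu$ gives, for its characteristic function,
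$$\hat\mu(wt)\,\hat\mu((1-w)t)=\hat\mu(t).$$
Almost surely this holds for all rational $w\in[0,1]$ and $t$, and hence for all $w$ and $t$.

A continuous multiplicative function on $[0,\infty)$ with value $1$ at $0$ is an exponential. Thus $\hat\mu(t)=e^{\mathrm i bt-\sigma|t|}$ with random $b$ and $\sigma\ge0$. Since $Z_3\ne Z_4$, we have $\sigma>0$ almost surely.

Shapes ignore location and scale, so $(Z_3,\dots,Z_{n+2})$ has the same shape law as $C$. By Lemma 13 and consistency, that law is $\rho_n$. ∎

### 5.5 CIG values for compound functions

*Proof of Theorem 7.* Existence is Proposition 10. The axioms determine $\Xi$ on the functions (5), as noted there. By monotonicity, two members of $\mathcal F^0_n$ that agree almost everywhere near the path receive equal credits. It therefore suffices to prove $\Xi(\varphi)=A(\varphi)$ for regular rising $\varphi$.

For any regular rising $\psi$ and continuous $h$ on $\mathbb S_n$,
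$$\partial_i\psi\le h\,D\psi\ \text{ near the path}\quad\Longrightarrow\quad\Xi_i(\psi)\le(\psi(\mathbf 1)-\psi(\mathbf 0))\,\mathbb E\,h(C).\tag{10}$$
If the increment is positive, scale it to $1$ and use Lemmas 12 and 15. If it is zero, use (6) with $g=(\max h)\psi$.

Fix $i$, a number $\eta>0$, and a countable dense set $\mathcal H$ of continuous functions on $\mathbb S_n$. Let $c\in I=(\varphi(\mathbf 0),\varphi(\mathbf 1))$ have a regular clock. Define $\alpha_c(\sigma)$ as the upper limit of $\partial_i\ell_c(x)$ when $x$ approaches the line $\mathbb R\mathbf 1$ and its shape tends to $\sigma$. This function is bounded and upper semicontinuous, and $\alpha_c(C)=a_{c,i}(C)$ almost surely.

Such a function is a decreasing limit of continuous functions. So there is $h\in\mathcal H$ with $h>\alpha_c$ and
$$\mathbb E\,h(C)\le\mathbb E\,a_{c,i}(C)+\eta.\tag{11}$$
By compactness of $\mathbb S_n$, there is then an integer $q$ with
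$$\partial_i\ell_c\le h\quad\text{almost everywhere within distance $1/q$ of }\mathbb R\mathbf 1.\tag{12}$$

For each pair $(h,q)$, the levels satisfying (11) and (12) form a measurable set. These countably many sets cover almost all of $I$. Choose disjoint measurable sets $Y_1,\dots,Y_m\subseteq I$, covering all of $I$ except measure $\eta$, such that one pair $(h_j,q_j)$ works throughout $Y_j$. Let $Y_0$ be the rest of $\mathbb R$, and put
$$\varphi_j(x)=\int_0^{\varphi(x)}1_{Y_j}(c)\,dc.$$

These functions are regular rising by Lemma 9, and they sum to $\varphi$. Their derivatives are given by the formula of Lemma 8 with $c$ restricted to $Y_j$. Hence $\partial_i\varphi_j\le h_jD\varphi_j$ near the path for $j\ge1$, while $\partial_i\varphi_0\le K\,D\varphi_0$. By (10) and (11),
$$\Xi_i(\varphi)\le K\eta+\sum_{j\ge1}\int_{Y_j}\big(\mathbb E\,a_{c,i}(C)+\eta\big)\,dc\le A_i(\varphi)+\eta\,\big(2K+\varphi(\mathbf 1)-\varphi(\mathbf 0)\big).$$

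Thus $\Xi_i(\varphi)\le A_i(\varphi)$ for every $i$. The two vectors have the same sum, so they are equal. ∎

Uniqueness also holds on much smaller domains. Suppose a method is defined only on the span of the constants and the polyhedral corners $1\{\ell>\tau\}$, where $0<\tau<1$ and $\ell$ is a positively homogeneous piecewise linear clock. With $F$ a step, every auxiliary model in Sections 5.3 and 5.4 stays in this span. Each such corner has only one level clock, so no layers are needed and the same proof applies.

## 6 Details of the implementation of CIG

Let $f$ be as in Proposition 5, with all $g(\cdot,d)$ and $h_j$ of class $C^1$. For each interior point $z$ of the path that lies on a boundary, define the set of normals and the local model
$$\mathcal B_z=\Big\{\frac{\nabla h_j(z)}{Dh_j(z)}:h_j(z)=0\Big\},\qquad f_z(y)=\lim_{\varepsilon\downarrow0}f(z+\varepsilon y).$$
The function $f_z$ is defined and locally constant off the hyperplanes $b\cdot y=0$, $b\in\mathcal B_z$. The times $-b\cdot C$ are almost surely distinct. Let $J_b$ be the jump of $t\mapsto f_z(C+t\mathbf 1)$ at time $-b\cdot C$.

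**Corollary 16.** *With $\iota_0=\mathrm{Sh}(v_0)$ and $\iota_1=\mathrm{Sh}(v_1)$,*
$$\Xi(f)=\sum_z\zeta_z+\iota_0+\iota_1+\int_0^1\nabla f(t\mathbf 1)\,dt,\qquad\zeta_z=\sum_{b\in\mathcal B_z}(\mathbb E J_b)\,b.$$
*Here $\nabla f$ is the ordinary gradient, taken away from the crossings.*

*Proof.* Both sides are linear in $f$, and extra normals contribute zero jumps. As in the proof of Proposition 5, it suffices to treat $g$ and $g\,1\{\ell>0\}$, where $\ell$ is a minimum of clocks that are $C^1$ near the path. The first case follows directly from (4).

In the second case, let $\ell$ vanish at $z=\tau\mathbf 1$. The product rule, Lemma 8 and (4) give
$$\Xi(g\,1\{\ell>0\})=\int_\tau^1\nabla g(t\mathbf 1)\,dt+g(z)\,\mathbb E\,b_*.$$
Here $b_*$ minimizes $b\cdot C$ among the gradients at $z$ of the clocks that vanish there. The local model has a single jump along $C+t\mathbf 1$, of size $g(z)$, at time $-b_*\cdot C$. This is the stated formula. ∎

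One unbiased sample of $\zeta_z$ is obtained as follows.

1. Draw $C$ and sort the $k=|\mathcal B_z|$ times $-b\cdot C$.
2. Evaluate $f_z(C+t\mathbf 1)$ on the $k+1$ resulting intervals.
3. Return $\sum_bJ_b\,b$.

The components of each sample add up exactly to the jump at $z$. Let $M$ be the oscillation of $f_z$ times $\max_b|b|$. By Hoeffding's inequality, $O\big((kM/\eta)^2\log(2n/\delta)\big)$ samples estimate every component within $\eta$ with probability $1-\delta$.

For $f_1$ and $f_2$ of Section 3, the numbers $C_1$, $C_2$ and $(C_3+C_4)/2$ are independent and identically distributed. Both models therefore receive $(\frac13,\frac13,\frac16,\frac16)$.

## 7 Discussion

### 7.1 Comparison with GIG

At an axis-orthogonal corner, the $k$ boundaries are crossed in a uniformly random order. Corollary 16 then yields the weights $j!\,(k-j-1)!/k!$ of Merrill et al. (2019). So CIG recovers GIG's integral and interior terms.

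The endpoint terms can differ. GIG uses orthants outside the box spanned by the two inputs, whereas we use only values inside it. We do not treat general oblique boundaries through an endpoint.

The new axioms must exempt endpoint steps. Such steps have zero derivative on $(0,1)^n$ but nonzero total credit. Also, splitting $x_2$ in $1\{x_1+x_2>0\}$ changes the credit of $x_1$ from $1/2$ to $1/3$ under any efficient symmetric method.

### 7.2 Both new axioms are needed

Lerma and Lucas (2021) and Lundstrom et al. (2022) found gaps in the original uniqueness claims for IG. Part 1 below shows that the axioms of GIG also fail to single out a method. Part 3 explains why we need more than the usual positivity axiom. In this section $\Xi$ denotes CIG.

**Proposition 17.** *There are methods on the spaces $\mathcal F_n$, different from CIG, that satisfy Definition 1 and, respectively:*

1. *differ from IG on a polynomial;*
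2. *are monotone;*
3. *are insensitive to splitting, and give $x_i$ nonnegative credit whenever $f\in\mathcal F_n^0$ has $\partial_if\ge0$ near the path.*

*Proof.* (1) Let $\mathrm{LIM}$ be any linear functional on all real sequences that extends the ordinary limit. Let $\Delta_i$ be the central difference of width $1/m$ in $x_i$. Put
$$\Theta_i(f)=\mathrm{LIM}_{m\ge3}\ m^3\sum_j(\Delta_i^2\Delta_j-\Delta_i\Delta_j^2)f(\tfrac12\mathbf 1).$$
The components sum to zero, and the other five axioms hold for $\Theta$ by inspection. Thus $\Xi+\Theta$ satisfies Definition 1. However, $\Theta_1(x_1^2x_2)=2$.

(2) Replace $C$ in (2) by a standard Gaussian vector. The proof of Proposition 10 still gives every axiom except splitting. In $f_1$, the oblique boundary is crossed last with probability $\frac14+\frac{\arcsin(1/3)}{2\pi}$, a bivariate normal orthant probability. This differs from $\frac13$.

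(3) Consider the polynomials $\ell=b\cdot x+H(x)-\tau$, where $b\cdot\mathbf 1=1$, $0<\tau<1$, and $H$ is a quadratic form constant along $\mathbf 1$. For rising $\varphi$, let $j_\ell(x)$ be the measure of $\{c:\ell_c(x)=\ell(x)\}$. This is the jump of $\varphi$ at the zero of $\ell$ on $x+\mathbb R\mathbf 1$.

Let $J_\ell(\varphi)$ be the limit of $\mathbb E\,j_\ell(C/m)$ along a fixed free ultrafilter. The zero in question tends to $\tau\mathbf 1$, so $J_\ell$ extends to a linear functional on $\mathcal F_n^0$. Distinct polynomials agree only on a null set, so $\sum_\ell J_\ell(\varphi)\le\sup\varphi-\inf\varphi$.

Set $d_i=1$ if $\partial_i^2H\ne0$, and $d_i=0$ otherwise. Define
$$\Theta_i(f)=\sum_\ell J_\ell(f^0)\,\frac{b_i\,(d_i-b\cdot d)}{2\|b\|_1^2}.$$
Each fraction has absolute value at most $\min(1,|b_i|)$, and the fractions sum to zero over $i$. The map $\Theta$ is linear, strongly symmetric, reflexive and insensitive to remote change.

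Gradients agree almost everywhere on coincidence sets. By Lemma 8, the part of $\partial_i\varphi$ carried by $\{\ell=0\}$ therefore has density $j_\ell\,\partial_i\ell$ with respect to $du$. Suppose that $f\in\mathcal F_n^0$ has $\partial_if\ge0$ near the path. Restricting (4) to finitely many of these surfaces gives
$$b_iJ_\ell(f)\ge0,\qquad\sum_\ell b_iJ_\ell(f)\le\Xi_i(f).$$
Thus $|\Theta_i(f)|\le\Xi_i(f)$. This proves positivity and the null axiom for $\Xi+\Theta$.

For splitting, consider such a polynomial in $n+1$ variables that is not of the form $\ell\circ L_w$. Its derivative along $\ker L_w$ is nonzero almost everywhere. It therefore agrees with each $\ell_c\circ L_w$ only on a null set, and contributes nothing. Passing from $(\ell,f)$ to $(\ell\circ L_w,f\circ L_w)$ preserves $J_\ell$, $b\cdot d$ and $\|b\|_1$, as well as $b_i$ and $d_i$ for $i<n$. So $\Xi+\Theta$ is insensitive to splitting.

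Finally, $\Theta_3=-1/9$ on $1\{(x_1+x_2+x_3)/3+(x_1-x_2)^2>\frac12\}$. ∎

### 7.3 Tangency and regularity

Transversality cannot be removed, even for a parabola.

**Proposition 18.** *Let $y=x-\frac12\mathbf 1\in\mathbb R^2$ and $f=1\{y_1>0,\ y_2>y_1+y_1^2\}$. No method on the span of $\mathcal F_2^0$ and $f$ is efficient, linear, strongly symmetric on $\mathcal F_2^0$, and monotone on the whole span.*

*Proof.* Let $k=1\{y_1>0,\ y_2>0\}$, so that $\Xi_1(k)=1/2$. The measure $\partial_2f$ is nonnegative and is carried by the parabolic arc. Direct differentiation gives $\partial_1(k-f)=(1+2y_1)\,\partial_2f$.

In the neighborhood $|y_2-y_1|<\eta^2$ of the path, the arc has $0\le y_1<\eta$. Monotonicity gives
$$\Xi_2(f)\le\tfrac12-\Xi_1(f)\le(1+2\eta)\,\Xi_2(f).$$
Letting $\eta\to0$ yields $\Xi_1(f)+\Xi_2(f)=1/2$. But $f$ vanishes at both endpoints, contradicting efficiency. ∎

Without regularity, existence survives but uniqueness fails. By (3), the proof of Proposition 10 applies on the span of all rising functions if we replace $A$ by the limit of $A^{\varepsilon_m}$ along a free ultrafilter, for any sequence $\varepsilon_m\to0$.

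These methods differ. Let $\gamma$ be Lipschitz, with $\gamma(0)=0$ and $\gamma'(u)=\sin\log\log(1/|u|)$ for small $u\neq0$. For $\varphi=1\{x_1+\gamma(x_1-x_2)>\frac12\}$, bounded convergence gives
$$A_2^\varepsilon(\varphi)=-\sin\log\log(1/\varepsilon)+o(1).$$
The axioms then permit $x_2$ to receive any credit in $[-1,1]$.

## 8 Summary

We proved that a single method assigns credit to models with oblique or curved discontinuities, including arbitrary corners of transversal boundaries. It recovers IG on smooth models and GIG at interior axis-orthogonal corners, and its corner terms have a simple unbiased estimator. Removing either new axiom or the regularity condition destroys uniqueness. Allowing tangential contact destroys existence.
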